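\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{thm-restate}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\err}{\mathsf{err}}
\newcommand{\kl}{\mathsf{kl}}
\newcommand{\disc}{\mathsf{disc}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mZ}{\mathcal{Z}}
\newcommand{\one}{\mathsf{1}}

\title{Online calibration with few deterministic forecasters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
No deterministic forecaster is calibrated on every outcome sequence. Yet Peng's high dimensional calibration algorithm is built from only $O(\log(d)/\eps^2)$ deterministic sub-forecasters, and on every sequence over $[d]$ one of them is $\eps$-calibrated by itself. We ask how short such a list can be.

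We show that the answer is $\Theta(\log(1+\eps\sqrt d)/\eps^2)$ for all $\eps$ down to $2^{-\Omega(d^{1/3})}$. Thus Peng's list has optimal length for $\eps\ge d^{-0.49}$, and below $\eps=d^{-1/2}$ the answer becomes $\Theta(\sqrt d/\eps)$. For $\eps=d^{-o(1)}$ we also find the leading constant, which is given by the optimal form of Pinsker's inequality. The upper bound holds in a strong sense: after $d^{O(1/\eps)}$ days there are exponentially long lists of which no sequence fools more than this many members.

The formula fails in low dimension. For binary outcomes we construct a list of length $\tilde O(\eps^{-2/3})$, although a list needs $1/\eps$ members to be $\eps$-calibrated on average.
\end{abstract}

\section{Introduction}

Consider a forecaster who announces a distribution $p_t\in\Delta_d$ on each of $T$ days, and then sees an outcome $X_t\in[d]$. Viewing $X_t$ as a standard basis vector, its calibration error per day is
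\[
\err:=\frac1T\sum_{p}\Big\|\sum_{t:\,p_t=p}(X_t-p)\Big\|_1 .
\]
We call it \emph{$\eps$-calibrated} on the sequence $X$ if $\err\le\eps$. Otherwise we say that $X$ \emph{fools} it.

Oakes \cite{Oak85} observed that every deterministic forecaster can be fooled: always choosing its least likely outcome gives $\err\ge1$. Foster and Vohra \cite{FV98} showed that randomization removes this obstacle. Their method takes exponentially many days in $d$, and Peng \cite{Pen25} reduced this to $d^{\tilde O(1/\eps^2)}$.

\paragraph{Calibrated lists}
Peng's algorithm has a second feature, which appears not to have been pursued. It samples from $\log(d)/\eps^2$ sub-forecasters, each of which is a deterministic moving average. The first step of its analysis separates them by the triangle inequality, and the remaining steps bound the mean of their \emph{individual} errors by $4\eps$. So Oakes' adversary can fool any one of them, but no sequence fools them all.

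Call a list of deterministic forecasters \emph{$\eps$-calibrated at horizon $T$} if, on every $X\in[d]^T$, at least one member is $\eps$-calibrated. Let $k^*(d,\eps)$ be the least $k$ such that a list of this kind with $k$ members exists for infinitely many $T$. Then
\[
2\le k^*(d,\eps)\le O(\log(d)/\eps^2)
\]
for $\eps<1$. Where does the truth lie? Equivalently, how many deterministic forecasters can one sequence fool at the same time?

\subsection{Our results}

Throughout, $c$ and $C$ denote positive absolute constants that may differ between statements. Let $\kl(b\|a)$ be the KL divergence of $\mathrm{Ber}(b)$ from $\mathrm{Ber}(a)$, and define
\[
\kappa(d,\eps):=\frac{\ln(1+\eps\sqrt d)}{\eps^2},\qquad
\gamma(k):=\sqrt{\frac{\ln(1+d/k)}{k}},\qquad
\phi(z):=\min_{2(b-a)=z}\kl(b\|a).
\]
Up to constant factors, $\kappa$ is the inverse of $\gamma$. The function $\phi(z)=z^2/2+O(z^4)$ is Vajda's optimal version of Pinsker's inequality \cite{Vaj70}.

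\begin{theorem}\label{thm:main}
For all $d\ge2$ and $2^{-cd^{1/3}}\le\eps<1/2$,
\[
k^*(d,\eps)=\Theta(\kappa(d,\eps)).
\]
Moreover, if $d\to\infty$ and $d^{-o(1)}\le\eps<1/2$, then $k^*(d,\eps)=(1+o(1))\ln(d)/\phi(\eps)$.
\end{theorem}

Hence the number of Peng's sub-forecasters is optimal up to a constant for $\eps\ge d^{-0.49}$, however many days are allowed. For $\eps\le d^{-1/2}$ the answer is $\sqrt d/\eps$, and the dependence on $1/\eps$ drops from quadratic to linear.

Both directions of Theorem \ref{thm:main} follow from stronger statements. We write $\err_j$ for the error of the $j$-th member of a list. The upper bound turns any randomized forecaster into a list, at the same horizon.

\begin{restatable}{theorem}{listUpper}\label{thm:upper}
Suppose a randomized forecaster with finitely many possible predictions has expected error at most $\alpha$ at horizon $T$ against every adaptive adversary. Let $N\ge2$ and $\alpha'=\alpha+C\sqrt{\ln(d)\ln(N)/T}$.
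\begin{enumerate}
\item[(a)] There is a list of $N$ deterministic forecasters such that, on every sequence and for every $k\le N$, the $k$ largest errors have mean at most $\alpha'+C\gamma(k)$.
\item[(b)] There is a list of $N$ deterministic forecasters such that, on every sequence, $\sum_{j}\phi\big((\err_j-\alpha')_+\big)\le\ln d$.
\end{enumerate}
\end{restatable}

Applied to the forecaster of Fishelson and Mohri \cite{FM26}, part (a) gives lists of length $O(\kappa)$ for every $T\ge d^{C/\eps}$. Peng's list needs $d^{\tilde O(1/\eps^2)}$ days. Part (a) also gives a list of $\exp(c\eps^2T/\ln d)$ forecasters of which \emph{all but $O(\kappa)$} are $\eps$-calibrated on every sequence.

Part (b) says that the adversary has a budget of $\ln d$, and that inflicting excess error $z$ on a member costs $\phi(z)$. Our lower bound shows that it can divide this budget as it likes.

\begin{restatable}{theorem}{listLower}\label{thm:lower}
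Consider any list of $k$ deterministic forecasters at horizon $T$.
\begin{enumerate}
\item[(a)] If $k\le2^{cd^{1/3}}$ and $T\ge T_0(d,k)$, then some sequence gives $\err_j\ge c\min\{1,\gamma(k)\}$ for all $j$.
\item[(b)] If $\eps_1,\dots,\eps_k\in(0,1/2]$ satisfy $\sum_j\phi(\eps_j)\le\ln(d/k)-C\sqrt{\ln d}$, then some sequence gives $\err_j\ge\eps_j-\sqrt{2\ln(2k)/T}$ for all $j$.
\end{enumerate}
\end{restatable}

In this range, therefore, asking for one good member is no easier than asking for a good average. One might expect the same in every dimension. For $d=2$, the constant forecasters on an $\eps$-grid form a calibrated list of length $O(1/\eps)$, and Oakes' argument shows that mean error $\eps$ requires $1/\eps$ members. Both agree with $\kappa(2,\eps)$. Nevertheless, much shorter lists exist.

\begin{restatable}{theorem}{listBinary}\label{thm:binary}
For $\eps<1/2$, $k^*(2,\eps)=O\big(\eps^{-2/3}\log^{1/3}(1/\eps)\big)$.
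\end{restatable}

So Theorem \ref{thm:main} needs some restriction on $\eps$. We do not determine $k^*$ for $\eps<2^{-cd^{1/3}}$, and we do not claim that the exponent $2/3$ is optimal. Our lists know the horizon, and those of Theorem \ref{thm:upper} are not computationally efficient. The threshold $T_0$ is $O(d\log d)$ for $k\le d/C$, but our bound on it is exponential in $d$ for longer lists.

\subsection{Related work}

\paragraph{High dimensional calibration}
Fishelson, Golowich, Mohri and Schneider \cite{FGMS25} extend Peng's algorithm to general norms. Fishelson and Mohri \cite{FM26} reach $d^{O(1/\eps)}$ days by mixing over one stored prediction for each past day. Tang \cite{Tan27} proves sharp bounds for the cube and the Euclidean ball, and reports a result of Zou that the optimal horizon for the simplex is $d^{(2+o(1))/\eps}$ in high dimension. These works count days rather than forecasters.

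\paragraph{Deterministic and barely random forecasting}
Diagonal arguments defeat all computable forecasters on one infinite sequence \cite{Sch85,Vyu08}, but they use different times or subsequences for different forecasters. Gupta and Ramdas \cite{GR22} allow two nearby predictions and select one after each outcome, whereas our member is selected once for the whole horizon. A list judged by its mean error is a barely random algorithm in the sense of \cite{RWS94}; see \cite{CM24} for metrical task systems. The quantity $\log(d)/\eps^2$ is also familiar from sparse strategies in one-shot games \cite{Alt94,LY94}.

\paragraph{Borrowed tools}
We round using Spencer's theorem \cite{Spe85}, the halving argument of \cite{LSV86}, and the mutual information bound on selection bias of \cite{RZ16}. Lemma \ref{lem:labels} is a variant of known results on random $0/1$ polytopes \cite{DFM92,LPRT05}, and its use of nets follows \cite{Nas19}. The labeled tree in Section \ref{sec:long} adapts Peng's hard sequence. Averaging over pairs of days with equal predictions appears in the lower bounds of Zou and Tang \cite[Section 1.2]{Tan27}, and protecting errors from later cancellation is the theme of \cite{QV21}. Section \ref{sec:binary} starts from the sign change argument of forecast hedging \cite{FH21}.

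\subsection{Technique overview}

\subsubsection{Constructing the list}
Each member plays its own copy of the calibration game, and each day its optimal move is a distribution over predictions. We round all these distributions together. There are only $d$ outcomes, so this is a discrepancy problem with $d$ constraints. Spencer's theorem solves it with total loss $O(\sqrt d)$, however long the list is. Exponential weights on the members convert this bound on a sum into a bound on the whole vector of errors.

\subsubsection{Lower bound}
Giving every outcome one random label per member lets us run Oakes' attack on up to $\Theta(d)$ members at once. At full capacity each suffers error $1/\sqrt d$ per day. A longer list has to be attacked in groups, one period after another. The difficulty is that a member can cancel its error by repeating the same predictions in other periods. We prevent this by adding time stamps to the outcomes, chosen so that no member has anticipated them. A repetition then costs about $1/\log k$ on the stamps, and it cancels only $1/\sqrt d$.

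\subsubsection{Binary outcomes}
With two outcomes there is no room for such stamps, and the list can exploit cancellation. We divide $[0,1]$ into regions. In each region we give up on the members with the largest errors there, and give them geometrically decreasing weights. These members absorb the daily rounding loss one scale at a time. In effect, the adversary cannot hurt a healthy member without repairing those it has already hurt.

\section{Preliminary}

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$, $y_+=\max\{y,0\}$ and $p(S)=\sum_{x\in S}p(x)$. A deterministic forecaster maps past outcomes to a point of $\Delta_d$. An adaptive adversary chooses $X_t$, possibly at random, knowing the earlier predictions and outcomes but not $p_t$.

\paragraph{The rate functions}
Let $\disc(k):=k\gamma(k)=\sqrt{k\ln(1+d/k)}$ and $\disc(0):=0$. This function is increasing and concave. For $\lambda\ge1$ and $\kappa=\kappa(d,\eps)$,
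\begin{equation}\label{eq:scaling}
\disc(\lambda k)\le\sqrt\lambda\,\disc(k),\qquad \gamma(\lambda k)\le\gamma(k)/\sqrt\lambda,\qquad \eps\le\gamma(\kappa)\le\sqrt2\,\eps .
\end{equation}
For the last claim, put $y=\eps\sqrt d$ and note that $1+d/\kappa=1+y^2/\ln(1+y)$ lies between $1+y$ and $(1+y)^2$.

Since $\kl$ is jointly convex, $\phi$ is convex. It is continuous and strictly increasing on $[0,2)$, and $\phi(z)\ge z^2/2$. By symmetry, $\kl(b\|a)\ge\phi(2|b-a|)$. We will also use
\begin{equation}\label{eq:kl}
\kl(a+\delta\|a)=\int_0^\delta\frac{\delta-s}{(a+s)(1-a-s)}\,\mathsf{d}s .
\end{equation}
For fixed $\delta>0$, a minimizing $a$ satisfies $a\le1/2\le a+\delta$. Otherwise, moving $[a,a+\delta]$ towards $1/2$ would decrease the integrand.

\paragraph{Known results}
We use three results from the literature.

\begin{lemma}[\cite{Spe85,LSV86}]\label{lem:spencer}
For any $v_1,\dots,v_n\in[-1,1]^d$ there are signs such that $\|\sum_i\pm v_i\|_\infty$ is $O(\sqrt{n\ln(2d/n)})$ if $n\le d$, and $O(\sqrt d)$ if $n>d$. In both cases it is $O(\disc(n))$.
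\end{lemma}

\begin{lemma}[\cite{HW87,BEHW89}]\label{lem:net}
Let $P$ be a distribution on $\mathbb R^k$ and $\rho,\xi\in(0,1/2]$. With probability at least $1-\xi$, an i.i.d.\ sample from $P$ of size at least $\frac C\rho(k\ln\frac1\rho+\ln\frac1\xi)$ meets every closed halfspace of $P$-measure at least $\rho$.
\end{lemma}

\begin{lemma}[from \cite{FM26}]\label{lem:base}
For $\eps\le1/2$ and $T\ge d^{C/\eps}$, some randomized forecaster with finitely many possible predictions has expected error at most $\eps$ against every adaptive adversary.
\end{lemma}

\begin{proof}
Theorem 1.1 of \cite{FM26} gives a deterministic rule for $T_1=d^{O(1/\eps)}$ rounds with outcomes $y_t\in\Delta_d$. It announces distributions $\mu_t$ with at most $T_1$ atoms and guarantees $\sum_p\|\sum_t\mu_t(p)(y_t-p)\|_1\le\eps T_1/2$. As in \cite{Pen25}, sample from each distribution for $n=\lfloor T/T_1\rfloor$ days and feed back the mean outcome. Within a block, $\sum_t(\one[p_t=p]-\mu(p))(X_t(x)-p(x))$ is a martingale with variance at most $n\mu(p)$. Summing over $p$ and $x$, and including the leftover days, the expected error is at most $\eps/2+d\sqrt{T_1/n}+2/n\le\eps$.
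\end{proof}

\section{Calibrated lists from a randomized forecaster}

\listUpper*

\paragraph{Notation}
Let $\mK$ be the finite prediction set of the given forecaster. A \emph{balance} is a matrix $B\in\mathbb R^{\mK\times[d]}$. Let $M(p,x)$ be the matrix whose row $p$ is $x-p$ and whose other rows are zero. With $\|\cdot\|_1$ the entrywise norm, define
\begin{equation}\label{eq:value}
V_T(B)=\|B\|_1,\qquad V_{t-1}(B)=\min_{\mu\in\Delta(\mK)}\max_{x\in[d]}\ \E_{p\sim\mu}V_t(B+M(p,x)).
\end{equation}
By backward induction, each $V_t$ is $1$-Lipschitz in $\|\cdot\|_1$. By the minimax theorem, an adaptive adversary can make the value of the current balance a submartingale against any forecaster on $\mK$. Hence $V_0(0)\le\alpha T$.

Call $g:\mK\times[d]\to[-4,4]$ \emph{admissible} if $|g(p,x)-g(p,x')|\le2$ for all $p,x,x'$, and some $\mu\in\Delta(\mK)$ has $\E_{p\sim\mu}g(p,x)\le0$ for all $x$. For every $B$ and $t$, the function
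\begin{equation}\label{eq:g}
g(p,x)=V_t(B+M(p,x))-V_{t-1}(B)
\end{equation}
is admissible. Indeed, both terms are within $2$ of $V_t(B)$, we have $\|M(p,x)-M(p,x')\|_1\le2$, and Eq.~\eqref{eq:value} supplies $\mu$.

The two parts of the theorem correspond to the convex sets
\begin{align*}
\mZ_a&=\Big\{z\in\mathbb R^N_{\ge0}:\ \sum_{j\in S}z_j\le C\,\disc(|S|)\text{ for all }S\subseteq[N]\Big\},\\
\mZ_b&=\Big\{z\in[0,2]^N:\ \sum_j\phi(z_j)\le\ln d\Big\}.
\end{align*}
The proof of the following lemma is deferred to the end of the section.

\begin{lemma}[Joint rounding]\label{lem:round}
Let $\mZ\in\{\mZ_a,\mZ_b\}$. For admissible $g_1,\dots,g_N$ and $w\in\Delta_N$, there are $p_1,\dots,p_N\in\mK$ and $z\in\mZ$ such that
\[
\sum_jw_j\,g_j(p_j,x)\le\langle w,z\rangle\qquad\text{for all }x\in[d].
\]
\end{lemma}

\paragraph{Algorithm description}
The list is given in Algorithm \ref{algo:list}. Ties are broken by a fixed rule, so the whole procedure is a function of the past outcomes. Each member is therefore a deterministic forecaster.

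\begin{algorithm}[!htbp]
\caption{Calibrated list}\label{algo:list}
\begin{algorithmic}[1]
\State {\bf Parameters} $\mZ$, $H=4+\max_{z\in\mZ}\|z\|_\infty=O(\sqrt{\ln d})$, $\eta=H^{-1}\sqrt{2\ln(N)/T}$
\State Set $B_j=0$ for all $j\in[N]$
\For{$t=1,\dots,T$}
\State Let $g_{t,j}$ be the function in Eq.~\eqref{eq:g} with $B=B_j$
\State Let $w_t\in\Delta_N$ satisfy $w_{t,j}\propto\exp(\eta\sum_{s<t}h_{s,j})$
\State Obtain $(p_{t,j})_j$ and $z_t\in\mZ$ from Lemma \ref{lem:round}; member $j$ predicts $p_{t,j}$
\State Observe $X_t$, set $h_{t,j}=g_{t,j}(p_{t,j},X_t)-z_{t,j}$, and add $M(p_{t,j},X_t)$ to $B_j$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We have $\langle w_t,h_t\rangle\le0$ and $|h_{t,j}|\le H$. By Hoeffding's lemma, $\sum_j\exp(\eta\sum_{s\le t}h_{s,j})$ grows by a factor of at most $e^{\eta^2H^2/2}$ per day. So for every $j$,
\[
\sum_th_{t,j}\le\frac{\ln N}\eta+\frac{\eta H^2T}2=H\sqrt{2T\ln N}.
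\]
The sum $\sum_tg_{t,j}(p_{t,j},X_t)$ telescopes to $T\err_j-V_0(0)$. Therefore $\err_j\le\alpha'+\bar z_j$, where $\bar z=\frac1T\sum_tz_t$ lies in $\mZ$ by convexity. Taking $\mZ=\mZ_a$ proves (a). Taking $\mZ=\mZ_b$ proves (b), since $\phi$ is increasing.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:round}]
Let $\mu_j$ witness that $g_j$ is admissible.

{\noindent\bf Case 1: $\mZ=\mZ_a$.}
We first claim that, given $n$ finitely supported distributions on $[-1,1]^d$, one can pick a point from each support so that the sum of the points is within $O(\disc(n))$ of the sum of the means in $\ell_\infty$.

By approximation, assume each distribution is uniform on a multiset of size $2^i$. Split each multiset into pairs $(v,v')$ and keep one point from each pair. This changes the sum of the means by $2^{-i}\sum\pm(v-v')$, a sum of $2^{i-1}n$ terms whose signs we choose. By Lemma \ref{lem:spencer} and Eq.~\eqref{eq:scaling}, its norm can be made $O(2^{-i}\disc(2^{i-1}n))=O(2^{-i/2}\disc(n))$. Repeating until $i=0$ and summing the geometric series proves the claim.

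Apply the claim, after scaling, to the vectors $w_jg_j(p,\cdot)$ with $p\sim\mu_j$, separately in each class $S_i=\{j:2^{-i-1}<w_j\le2^{-i}\}$. Their means are coordinatewise nonpositive. Ordering the members so that $w_1\ge\dots\ge w_N$, we get for every $x$
\begin{align*}
\sum_jw_jg_j(p_j,x)&\le C'\sum_{i\ge0}2^{-i}\disc(|S_i|)\\
&\le4C'\int_0^\infty\disc\big(|\{j:w_j>s\}|\big)\,\mathsf{d}s
=4C'\sum_jw_j\big(\disc(j)-\disc(j-1)\big).
\end{align*}
The second inequality holds because $S_i\subseteq\{j:w_j>s\}$ for $s\in(2^{-i-2},2^{-i-1}]$. Set $z_j=4C'(\disc(j)-\disc(j-1))$. These numbers are nonnegative and nonincreasing, so any $k$ of them sum to at most $4C'\disc(k)$. Hence $z\in\mZ_a$.

{\noindent\bf Case 2: $\mZ=\mZ_b$.}
Draw $p_j\sim\mu_j$ independently. Let $Y\in[d]$ maximize $\sum_jw_jg_j(p_j,\cdot)$, and let $Y'$ be a copy of $Y$ independent of everything else. Write $g_j(p,x)=\min_{x'}g_j(p,x')+2u_j(p,x)$ with $u_j\in[0,1]$, and put
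\[
b_j=\E u_j(p_j,Y),\qquad a_j=\E u_j(p_j,Y'),\qquad z_j=2|b_j-a_j|.
\]
Since $\E g_j(p_j,Y')\le0$, we have $\E g_j(p_j,Y)\le z_j$. So some realization of $(p_j)_j$ satisfies the required inequality. Finally,
\[
\sum_j\phi(z_j)\le\sum_j\kl(b_j\|a_j)\le\sum_jI(p_j;Y)\le I(p_1,\dots,p_N;Y)\le\ln d .
\]
Here $I$ is mutual information. The second inequality is data processing, and the third uses the independence of the $p_j$.
\end{proof}

\section{Matching lower bound for calibrated lists}

\listLower*

\subsection{Short lists}

An \emph{arc} is a set of consecutive elements of $\mathbb Z_m$.

\begin{lemma}[Labels]\label{lem:labels}
Let $m\ge2$. For $j\in[k]$, let $1/4\le a_j<b_j\le3/4$ with $ma_j$ an integer, and put $\Lambda=\sum_j\kl(b_j\|a_j)$. Suppose that
\begin{equation}\label{eq:room}
d\ge Ck\ln(m)\,e^{\Lambda+9\sqrt\Lambda}.
\end{equation}
Then there are maps $\omega_1,\dots,\omega_k:[d]\to\mathbb Z_m$ with the following property. For all arcs $J_1,\dots,J_k$ with $|J_j|=ma_j$, some $q\in\Delta_d$ has $q(\omega_j^{-1}(J_j))=b_j$ for every $j$.
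\end{lemma}

\begin{proof}
Choose all labels independently and uniformly, and fix the arcs. The vectors $y(x)=(\one[\omega_j(x)\in J_j])_j$ are $d$ independent samples from $P=\prod_j\mathrm{Ber}(a_j)$. We need $b=(b_j)_j$ to lie in their convex hull. This holds if they meet every halfspace $\mathcal H=\{y:\langle w,y-b\rangle\ge0\}$ with $w\ne0$.

Under $Q=\prod_j\mathrm{Ber}(b_j)$, the variable $Z=\langle w,y-b\rangle$ is centered. It satisfies $\E Z^4\le3(\E Z^2)^2$, because each of its independent summands does. H\"older's inequality gives $\E Z_+=\frac12\E|Z|\ge\sqrt{\E Z^2/12}$, and then Cauchy--Schwarz gives $Q(\mathcal H)\ge1/12$.

Under $Q$, the variable $\ln(Q/P)$ has mean $\Lambda$. Using $r\ln^2r\le(r-1)^2$ in each coordinate and then Pinsker's inequality, its variance is at most $\sum_j\frac{(b_j-a_j)^2}{a_j(1-a_j)}\le\frac83\Lambda$. By Chebyshev's inequality it exceeds $\Lambda+8\sqrt\Lambda$ with probability at most $1/24$. Hence
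\[
P(\mathcal H)\ge\rho:=\tfrac1{24}e^{-\Lambda-8\sqrt\Lambda}.
\]
Since $\ln(1/\rho)=O(e^{\sqrt\Lambda})$, Eq.~\eqref{eq:room} lets us apply Lemma \ref{lem:net} with $\xi=m^{-k}/2$. A union bound over the $m^k$ choices of arcs finishes the proof.
\end{proof}

\begin{lemma}\label{lem:parallel}
Under the assumptions of Lemma \ref{lem:labels}, for any $k$ deterministic forecasters and any $T$, some sequence gives $\err_j\ge2(b_j-a_j)-\sqrt{2\ln(2k)/T}$ for all $j$.
\end{lemma}

\begin{proof}
For each $j$ and $p$, fix an arc of size $ma_j$ whose preimage $S_j(p)$ under $\omega_j$ has $p$-mass at most $a_j$. One exists by averaging over rotations. On day $t$, compute the predictions $p_{t,j}$ and draw $X_t$ from a distribution that gives each $S_j(p_{t,j})$ mass $b_j$. A vector $v$ whose coordinates sum to zero has $\|v\|_1\ge2v(S)$ for every $S$. Therefore
\[
\err_j\ge\frac2T\sum_t\big(\one[X_t\in S_j(p_{t,j})]-a_j\big).
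\]
For each $j$ the indicators are i.i.d.\ $\mathrm{Ber}(b_j)$. The claim follows from Hoeffding's inequality and a union bound over $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
Let $m=2\lceil\ln d\rceil$. The minimizing $a$ in $\phi(\eps_j)$ lies in $[1/4,1/2]$. Round it up to a multiple $a_j\le1/2$ of $1/m$, and put $b_j=a_j+\eps_j/2$. By Eq.~\eqref{eq:kl}, rounding multiplies the divergence by $1+O(1/m)$, so $\Lambda\le\sum_j\phi(\eps_j)+O(1)$. The hypothesis then implies Eq.~\eqref{eq:room}, and Lemma \ref{lem:parallel} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(a) for $k\le d/C_1$]
Take $m=2$, $a_j=1/2$ and $b_j=1/2+\min\{1,\gamma(k)\}/4$. Since $\kl(\frac12+\delta\|\frac12)\le4\delta^2$, we have $\Lambda\le\frac14\ln(1+d/k)$, and so $e^{\Lambda+9\sqrt\Lambda}=O(\sqrt{d/k})$. Thus Eq.~\eqref{eq:room} holds if $C_1$ is a large constant. Lemma \ref{lem:parallel} gives the claim for $T\ge Cd\ln d$.
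\end{proof}

\subsection{Long lists}\label{sec:long}

Now let $d/C_1<k\le2^{cd^{1/3}}$. The case $k=1$ is Oakes' argument. So assume $k\ge2$, which forces $d\ge c^{-3}$ to be large.

\paragraph{Notation}
For a large constant $C_2\ge C_1$, set
\[
s=\lfloor d/C_2\rfloor,\qquad\beta=\frac1{2\sqrt s},\qquad R=\lceil\log_2(k/s)\rceil,\qquad n=\lceil4\ln(2k)\rceil,\qquad L=32R.
\]
Both $R$ and $n$ are $O(cd^{1/3})$. For small $c$ we therefore have $RnL+1\le d/2$ and $18R\beta\le1$. Reserve disjoint parts of $[d]$: a set $A$ of size $\lfloor d/2\rfloor$, blocks $D_1,\dots,D_R$ each identified with $[n]\times[L]$, and one idle outcome.

Apply Lemma \ref{lem:labels} on $A$ with $s$ maps, $m=2$, $a_i=1/2$ and $b_i=1/2+\beta$, so that $\Lambda\le1$. This gives $\chi_1,\dots,\chi_s:A\to\{\pm1\}$ and, for each $\sigma\in\{\pm1\}^s$, a distribution $q^\sigma$ on $A$ with
\begin{equation}\label{eq:chi}
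\langle\chi_i,q^\sigma\rangle=2\beta\sigma_i\qquad\text{for all }i\in[s].
\end{equation}
Extend each $\chi_i$ by zero outside $A$. Let $\sigma_i(p)=1$ if $\langle\chi_i,p\rangle\le0$, and $\sigma_i(p)=-1$ otherwise.

Split $[T]$ into $2^R$ consecutive \emph{periods} of length at least $\lfloor T/2^R\rfloor$. Assign to each member a distinct pair consisting of a period and an index in $[s]$. View the periods as the leaves of a complete binary tree. An internal node $v$ has a level $r(v)\in[R]$, and we write $I_v^0$ and $I_v^1$ for the days under its earlier and its later child.

\paragraph{Hard sequence}
On day $t$ we draw $X_t$ from the following distribution $q_t$.
\begin{itemize}
\item On $A$ it equals $\frac12q^\sigma$. Here $\sigma_i=\sigma_i(p_{t,j})$ if member $j$ is assigned to the current period and index $i$, and $\sigma_i=1$ if no member is.
\item If $t\in I_v^0$, it vanishes on $D_{r(v)}$. If $t\in I_v^1$, it puts mass $u=1/(2Rn)$ on each point $(a,\tau_v(a))$ of $D_{r(v)}$, and none on the rest of that block. We call $\tau_v:[n]\to[L]$ the \emph{stamp} of $v$.
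\item The remaining mass goes to the idle outcome.
\end{itemize}
The stamp $\tau_v$ is chosen when $I_v^0$ ends. For member $j$, let $W_{v,j}$ be the restriction of $\sum_{t\in I_v^0}p_{t,j}$ to $D_{r(v)}$. We choose $\tau_v$ so that, for every $j$,
\begin{equation}\label{eq:light}
W_{v,j}(a,\tau_v(a))\le\frac{8\|W_{v,j}\|_1}{nL}\qquad\text{for at least $n/2$ values of }a.
\end{equation}
This is possible. At most one eighth of the entries of $W_{v,j}$ exceed the threshold, so by Hoeffding's inequality a uniformly random $\tau_v$ fails for member $j$ with probability at most $e^{-n/4}\le1/(2k)$.

Fix a member and any realization of the process, and drop the index $j$. Let $n_p$ be the number of days with prediction $p$, and let $\bar q_p$ be the mean of $q_t$ over those days. Define
\[
\mathcal E=\sum_t\|\bar q_{p_t}-p_t\|_1,\qquad
U_v=\sum_p\frac{|\{(t,t')\in I_v^0\times I_v^1:p_t=p_{t'}=p\}|}{n_p},\qquad U=\sum_vU_v .
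\]
Thus $\mathcal E$ is the total calibration error with $q_t$ in place of $X_t$. The quantity $U$ counts, with weight $1/n_p$, every unordered pair of days that share a prediction $p$ and lie in different periods.

\begin{lemma}[Repetition is expensive]\label{lem:reuse}
$U\le9R\,\mathcal E$.
\end{lemma}

\begin{proof}
Let $\overline W_v$ be the restriction of $\sum_{t\in I_v^0}\bar q_{p_t}$ to $D_{r(v)}$.

{\noindent\bf Step 1.}
Each day lies under exactly one node of each level, and the blocks are disjoint. Hence
\begin{equation}\label{eq:reuse1}
\sum_v\|\overline W_v-W_v\|_1\le\mathcal E.
\end{equation}

{\noindent\bf Step 2.}
Let $Z_t$ be the union of the blocks $D_{r(v)}$ with $t\in I_v^0$. Then $q_{t'}(Z_t)=0$ if $t'$ is in the period of $t$, and $q_{t'}(Z_t)\le1/2$ otherwise. So $\sum_v\|\overline W_v\|_1=\sum_t\bar q_{p_t}(Z_t)\le U$. With Eq.~\eqref{eq:reuse1} this gives
\begin{equation}\label{eq:reuse2}
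\sum_v\|W_v\|_1\le U+\mathcal E.
\end{equation}

{\noindent\bf Step 3.}
Keeping only the contribution of $I_v^1$ to each $\bar q_p$, we get $\overline W_v(a,\tau_v(a))\ge uU_v$ for every $a$. By Eq.~\eqref{eq:light},
\[
\|\overline W_v-W_v\|_1\ge\frac n2\Big(uU_v-\frac{8\|W_v\|_1}{nL}\Big)=\frac{U_v}{4R}-\frac{\|W_v\|_1}{8R}.
\]
Summing over $v$ and using Eq.~\eqref{eq:reuse1} and \eqref{eq:reuse2} yields $8R\,\mathcal E\ge U-\mathcal E$, which proves the lemma.
\end{proof}

\begin{lemma}[The error survives]\label{lem:survive}
If the member is assigned to period $I$, then $\mathcal E\ge\beta|I|/2$.
\end{lemma}

\begin{proof}
Let $i$ be its index, and test the prediction $p$ with $f_p=\sigma_i(p)\chi_i$. We have $\|f_p\|_\infty\le1$ and $\langle f_p,p\rangle\le0$. On a day with $p_t=p$, Eq.~\eqref{eq:chi} shows that $\langle f_p,q_t-p\rangle$ is at least $\beta$ if $t\in I$, and at least $-\beta$ otherwise. Let $m_p$ be the number of such days in $I$. Then
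\[
\mathcal E\ge\beta\sum_p(2m_p-n_p)_+=\beta\sum_p\big(m_p-\min\{m_p,n_p-m_p\}\big)\ge\beta(|I|-2U)\ge\beta|I|-\mathcal E.
\]
The second inequality uses $\min\{m_p,n_p-m_p\}\le2m_p(n_p-m_p)/n_p$. The last uses Lemma \ref{lem:reuse} and $18R\beta\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(a) for $k>d/C_1$]
Let $\zeta=\sqrt s/(64k)$, and round all predictions by a fixed map to a finite $\zeta$-net $\mK$ of $\Delta_d$. This only merges groups of days and moves predictions by $\zeta$, so it raises each error by at most $\zeta$. Run the hard sequence against the rounded list. For $T\ge2^R$, every period has length at least $Ts/(4k)$. By Lemma \ref{lem:survive}, every rounded member has $\mathcal E\ge4\zeta T$ in every realization.

Both $q_t$ and the predictions are functions of the past outcomes. So for each $j$, $p\in\mK$ and $x\in[d]$, the martingale $\sum_t\one[p_{t,j}=p](X_t(x)-q_t(x))$ has expected absolute value at most $\sqrt T$. In some realization these absolute values sum to at most $k|\mK|d\sqrt T$, which is at most $\zeta T$ for $T\ge T_0(d,k)$. On that sequence every original member has error at least $2\zeta=\Omega(\sqrt d/k)$. Since $\gamma(k)\le\sqrt d/k$, we are done.
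\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:base}, for fixed $d$ and $N$ we may take $\alpha'\to0$ as $T\to\infty$ in Theorem \ref{thm:upper}. Let $\lambda$ be a large constant. Theorem \ref{thm:upper}(a) with $N=k=\lceil\lambda\kappa\rceil$ and Eq.~\eqref{eq:scaling} give $k^*=O(\kappa)$.

For the lower bound, let $c_0$ be the constant of Theorem \ref{thm:lower}(a), and suppose $\eps\ge2^{-c_0d^{1/3}/2}$. Since $\kappa\le\sqrt d/\eps$, every $k\le\kappa/\lambda$ satisfies $k\le2^{c_0d^{1/3}}$. It also satisfies $\gamma(k)\ge\sqrt\lambda\,\eps$ by Eq.~\eqref{eq:scaling}. If $\eps<c_0$, it follows that $k^*>\kappa/\lambda$. If $\eps\ge c_0$, then $\kappa=O(\ln d)$, and Theorem \ref{thm:lower}(b) with all $\eps_j=1/2$ gives $k^*=\Omega(\ln d)$.

For the leading constant, Theorem \ref{thm:upper}(b) gives $k^*\le\lfloor\ln(d)/\phi(\eps)\rfloor+1$. Conversely, fix $\xi>0$ and let $k\le(1-\xi)\ln(d)/\phi(\eps)$. Then $k=d^{o(1)}$, so for large $d$ we have $k\phi(\eps)<\ln(d/k)-C\sqrt{\ln d}$. By continuity this also holds for some $\eps'\in(\eps,1/2]$. Theorem \ref{thm:lower}(b) then fools all $k$ members for every large $T$.
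\end{proof}

\section{Shorter lists for binary outcomes}\label{sec:binary}

\listBinary*

\paragraph{Notation}
We write outcomes as $x_t\in\{0,1\}$ and predictions as numbers, so that $\err=\frac2T\sum_p|\sum_{t:p_t=p}(x_t-p)|$. Fix an integer $n\ge2$ and set
\[
\eta=1/n,\qquad b=16n+16,\qquad r^*=\lceil b\log_2(4n)\rceil,\qquad k=2nr^*,\qquad\zeta=\eta/k,\qquad\Gamma=T^{1/3}.
\]
The list has $k$ members. In this section $T$ is large, and $o(\cdot)$ refers to $T\to\infty$ with $n$ fixed.

\paragraph{Algorithm description}
Each member has an \emph{account} $(\ell,p)$ for every \emph{region} $\ell\in[n]$ and every multiple $p$ of $\zeta$ in $[(\ell-2)\eta,(\ell+1)\eta]$. Each day it selects one account, predicts the point of $[0,1]$ nearest to $p$, and adds $x_t-p$ to the balance $B_j(\ell,p)$. Projecting to $[0,1]$ and merging accounts can only reduce the error.

Let $\psi$ be the function with $\psi(0)=0$ and $\psi'(y)=\max\{-1,\min\{1,y/\Gamma\}\}$, and put $e_{j,\ell}=\sum_p\psi(B_j(\ell,p))$. Since $|y|\le\psi(y)+\Gamma$,
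\begin{equation}\label{eq:huber}
\err_j\le\frac2T\sum_\ell e_{j,\ell}+o(1).
\end{equation}
The accounts are selected to control a potential, which we define next. We write $e_{[r]}$ for the $r$-th largest entry of a vector $e$.

\begin{lemma}[Potential]\label{lem:potential}
There is a function $\Psi:\mathbb R^k_{\ge0}\to\mathbb R$ with $\Psi(0)\le0$ and $\Psi(e)\ge\sum_{r>r^*}e_{[r]}-o(T)$. Moreover, for each $e$ there are weights $w\in[0,1]^k$ such that:
\begin{enumerate}
\item[(i)] $\Psi(e')\le\Psi(e)+\langle w,e'-e\rangle+o(1)$ whenever $\|e'-e\|_\infty\le2$;
\item[(ii)] if $w_j>0$, then $e_j\ge T^{2/3}/2$;
\item[(iii)] if $\eta\le W\le\max_jw_j$, then at least $b$ members have $w_j\in(W/4,W/2]$.
\end{enumerate}
The $o(\cdot)$ terms are uniform in $e$ and $e'$.
\end{lemma}

Let $(w_{j,\ell})_j$ be the weights for the vector $(e_{j,\ell})_j$. The \emph{slope} of an account is $g_j(\ell,p)=w_{j,\ell}\,\psi'(B_j(\ell,p))$. Each day the members select the accounts given by the following lemma.

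\begin{lemma}[Daily selection]\label{lem:select}
There are accounts $(\ell_j,p_j)_{j\in[k]}$ with $\sum_jg_j(\ell_j,p_j)(x-p_j)\le35\eta$ for both $x\in\{0,1\}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:binary}]
Balances change by at most $2$ per day, and $\psi'$ is $(1/\Gamma)$-Lipschitz. By Lemma \ref{lem:potential}(i) and Lemma \ref{lem:select}, the sum $\sum_\ell\Psi((e_{j,\ell})_j)$ grows by at most $35\eta+o(1)$ per day. At the end, at least $k-nr^*=k/2$ members are outside the top $r^*$ in every region. One of them therefore has $\sum_\ell e_{j,\ell}\le70\eta T/k+o(T)$. By Eq.~\eqref{eq:huber}, its error is at most $140/(nk)+o(1)$. Since $k=\Theta(n^2\log n)$, it remains to choose $n$ with $n^3\log n=\Theta(1/\eps)$.
\end{proof}

We finish by proving the two lemmas.

\begin{proof}[Proof of Lemma \ref{lem:potential}]
Let $\nu_r=\min\{1,\frac\eta42^{(r-1)/b}\}$ and $\delta_r=(k+1-r)T^{2/3}$. For $0\le m\le k$, define
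\[
\Psi_m(e)=\sum_{r\le m}\nu_r(e_{[r]}-\delta_r),\qquad
\Psi(e)=\max_{\lambda\in\Delta(\{0,\dots,k\})}\Big(\sum_m\lambda_m\Psi_m(e)-\frac\Gamma2\|\lambda\|_2^2\Big).
\]
Clearly $\Psi(0)\le0$. The lower bound on $\Psi$ holds because $\Psi\ge\Psi_k-\Gamma/2$ and $\nu_r=1$ for $r>r^*$. Let $\lambda$ be the maximizer, let $j_r$ be the member of rank $r$, and put $w_{j_r}=\nu_r\sum_{m\ge r}\lambda_m$.

Suppose $\lambda_m>0$. Optimality gives $\Psi_m\ge\Psi_{m'}-\Gamma$ for all $m'$. Taking $m'=m\mp1$, whenever these indices exist,
\begin{equation}\label{eq:gap}
e_{[m]}\ge\delta_m-4n\Gamma,\qquad e_{[m+1]}\le\delta_{m+1}+4n\Gamma.
\end{equation}
The first inequality proves (ii).

For $0<m<k$, Eq.~\eqref{eq:gap} also gives $e_{[m]}-e_{[m+1]}>4$. So whenever $\lambda_m>0$, the top $m$ members are the same for $e$ and $e'$. Since $\nu_r$ is nondecreasing, the rearrangement inequality yields
\[
\Psi_m(e')-\Psi_m(e)\le\sum_{r\le m}\nu_r(e'_{j_r}-e_{j_r}).
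\]
As a function of $(\Psi_m)_m$, the value $\Psi$ has gradient $\lambda$, and this gradient is $(1/\Gamma)$-Lipschitz. Each $\Psi_m$ changes by at most $2k$. So (i) holds with error $O(k^3/\Gamma)$.

For (iii), note that $w_{j_1}\le\eta/4\le W/4$ and $w_{j_{r+1}}\le2^{1/b}w_{j_r}$. To reach $W$, this sequence must visit each of the $b$ intervals $(\frac W42^{(i-1)/b},\frac W42^{i/b}]$ with $i\in[b]$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:select}]
For a selection of accounts with slopes $g_j$, let $G=\sum_jg_j$. For any $\theta\in[0,1]$,
\begin{equation}\label{eq:profit}
\sum_jg_j(x-p_j)=G\cdot(x-\theta)-\sum_jg_j(p_j-\theta).
\end{equation}
We call $g_j(p_j-\theta)$ the \emph{profit} of member $j$ at $\theta$.

{\noindent\bf Step 1.}
We find a sign change of $G$. A \emph{station} is a pair $(\ell,\theta)$, where $\theta$ is a multiple of $\zeta$ in $[(\ell-1)\eta,\ell\eta]$. The stations form a path from $(1,0)$ to $(n,1)$, in which each step raises either $\theta$ by $\zeta$ or $\ell$ by one. A member \emph{placed at} $(\ell,\theta)$ selects an account in region $\ell$ of maximum profit at $\theta$. This profit is nonnegative, because $p=\theta$ is available.

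Place all members at the same station. If $G\le0$ at the first station or $G\ge0$ at the last, then Eq.~\eqref{eq:profit} is nonpositive and we are done. Otherwise there are consecutive stations $(\ell,\theta)$ and $(\ell',\theta')$ with $G\ge0$ at the former and $G\le0$ at the latter.

Move the members from the former to the latter one at a time, starting with those that have $w_{j,\ell}\ge w_{j,\ell'}$. This gives two selections with total slopes $G^+\ge0\ge G^-$ that differ only in one member $j_0$. Let $\ell^*=\ell$ if $w_{j_0,\ell}\ge w_{j_0,\ell'}$, and $\ell^*=\ell'$ otherwise. Write $w_j=w_{j,\ell^*}$. By the order of the moves, in both selections each member $j$ is in a region where its weight is at most $w_j$. In particular, for $W=w_{j_0}$,
\begin{equation}\label{eq:bracket}
G^+\ge0\ge G^-,\qquad G^+-G^-\le2W.
\end{equation}

{\noindent\bf Step 2.}
We repeatedly halve $W$ while keeping two selections that satisfy Eq.~\eqref{eq:bracket}. If $W<\eta$, stop. Otherwise Lemma \ref{lem:potential}(iii) gives $b$ members with $w_j\in(W/4,W/2]$. These ranges are disjoint in different iterations and exclude $j_0$. So each such member is still placed at the same station $(\ell_j,\theta_j)$ in both selections.

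By Lemma \ref{lem:potential}(ii), member $j$ has an account in region $\ell^*$ whose balance is at least $\Gamma$ in absolute value. Its slope is $\sigma w_j$ for some sign $\sigma$. Call $j$ \emph{rigid} if $\sigma g_j(\ell_j,\theta_j+\sigma\eta)\ge w_j/2$. A rigid member has profit at least $\eta w_j/2\ge\eta W/8$ at $\theta_j$. If $16n$ of the $b$ members are rigid, stop. Their profits then sum to at least $2W$.

Otherwise take $16$ members that are not rigid. For each, consider three accounts: the current one, the one of slope $\sigma w_j$, and $(\ell_j,\theta_j+\sigma\eta)$. Their slopes lie in $[-w_j,w_j]$ and span an interval of length at least $W/8$. The total room to lower $G$ plus the total room to raise it is thus at least $2W\ge G^+-G^-$. Hence either the room to lower is at least $G^+$, or the room to raise is at least $-G^-$.

In the first case, start from the selection with slope $G^+$ and switch these members one at a time to their accounts of least slope. The second case is symmetric. Each switch changes $G$ by at most $2w_j\le W$. So two consecutive selections satisfy Eq.~\eqref{eq:bracket} with $W/2$ in place of $W$.

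{\noindent\bf Step 3.}
On stopping, use the selection with slope $G^+$ and evaluate Eq.~\eqref{eq:profit} at $\theta$. Every account in regions $\ell$ and $\ell'$ has $|p-\theta|\le2\eta$. So a member switched in the iteration with parameter $W$ has profit at least $-\eta W$. The values of $W$ sum to at most $2$, so all switched members together have profit at least $-32\eta$.

Every other member has nonnegative profit at its own station. Evaluating these profits at $\theta$ loses at most $k\zeta=\eta$ in total. Finally, $G^+(x-\theta)\le2W$. This term is either below $2\eta$ or covered by the profits of the rigid members. Hence Eq.~\eqref{eq:profit} is at most $35\eta$.
\end{proof}

\begin{thebibliography}{BEHW89}
\bibitem[Alt94]{Alt94} I.~Alth\"ofer. On sparse approximations to randomized strategies and convex combinations. \emph{Linear Algebra Appl.}, 1994.
\bibitem[BEHW89]{BEHW89} A.~Blumer, A.~Ehrenfeucht, D.~Haussler and M.~Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J.~ACM}, 1989.
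\bibitem[CM24]{CM24} R.~Cosson and L.~Massouli\'e. Barely random algorithms and collective metrical task systems. arXiv:2403.11267.
\bibitem[DFM92]{DFM92} M.~Dyer, Z.~F\"uredi and C.~McDiarmid. Volumes spanned by random points in the hypercube. \emph{Random Structures Algorithms}, 1992.
\bibitem[FGMS25]{FGMS25} M.~Fishelson, N.~Golowich, M.~Mohri and J.~Schneider. High-dimensional calibration from swap regret. arXiv:2505.21460.
\bibitem[FH21]{FH21} D.~Foster and S.~Hart. Forecast hedging and calibration. \emph{J.~Political Economy}, 2021.
\bibitem[FM26]{FM26} M.~Fishelson and M.~Mohri. High-dimensional online calibration from harmonic weights. arXiv:2610.07740.
\bibitem[FV98]{FV98} D.~Foster and R.~Vohra. Asymptotic calibration. \emph{Biometrika}, 1998.
\bibitem[GR22]{GR22} C.~Gupta and A.~Ramdas. Faster online calibration without randomization: interval forecasts and the power of two choices. arXiv:2204.13087.
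\bibitem[HW87]{HW87} D.~Haussler and E.~Welzl. $\eps$-nets and simplex range queries. \emph{Discrete Comput. Geom.}, 1987.
\bibitem[LPRT05]{LPRT05} A.~Litvak, A.~Pajor, M.~Rudelson and N.~Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. \emph{Adv. Math.}, 2005.
\bibitem[LSV86]{LSV86} L.~Lov\'asz, J.~Spencer and K.~Vesztergombi. Discrepancy of set-systems and matrices. \emph{European J.~Combin.}, 1986.
\bibitem[LY94]{LY94} R.~Lipton and N.~Young. Simple strategies for large zero-sum games with applications to complexity theory. \emph{STOC}, 1994.
\bibitem[Nas19]{Nas19} M.~Nasz\'odi. Approximating a convex body by a polytope using the epsilon-net theorem. \emph{Discrete Comput. Geom.}, 2019.
\bibitem[Oak85]{Oak85} D.~Oakes. Self-calibrating priors do not exist. \emph{J.~Amer. Statist. Assoc.}, 1985.
\bibitem[Pen25]{Pen25} B.~Peng. High dimensional online calibration in polynomial time. \emph{FOCS}, 2025.
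\bibitem[QV21]{QV21} M.~Qiao and G.~Valiant. Stronger calibration lower bounds via sidestepping. \emph{STOC}, 2021.
\bibitem[RWS94]{RWS94} N.~Reingold, J.~Westbrook and D.~Sleator. Randomized competitive algorithms for the list update problem. \emph{Algorithmica}, 1994.
\bibitem[RZ16]{RZ16} D.~Russo and J.~Zou. Controlling bias in adaptive data analysis using information theory. \emph{AISTATS}, 2016.
\bibitem[Sch85]{Sch85} M.~Schervish. Comment on ``Self-calibrating priors do not exist''. \emph{J.~Amer. Statist. Assoc.}, 1985.
\bibitem[Spe85]{Spe85} J.~Spencer. Six standard deviations suffice. \emph{Trans. Amer. Math. Soc.}, 1985.
\bibitem[Tan27]{Tan27} J.~Tang. Sharp bounds for high-dimensional online calibration. arXiv:2612.46695.
\bibitem[Vaj70]{Vaj70} I.~Vajda. Note on discrimination information and variation. \emph{IEEE Trans. Inform. Theory}, 1970.
\bibitem[Vyu08]{Vyu08} V.~V'yugin. On sequences with non-learnable subsequences. arXiv:0806.4341.
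\end{thebibliography}

\end{document}
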